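# The Worst-Case Cost of Extrapolated Warm Starts in an Exact Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the extrapolated warm start can cost in the exact $\ell_2$-penalty method of Gollier, Diouane and Orban. Let $\epsilon$ be the tolerance and let $r\in[0,\infty]$ limit the length of the extrapolation steps. We assume bounded problem functions with bounded first and second derivatives, and we allow the constants in the model and step assumptions to scale with the penalty parameter. We also add a guard to the inner loop, without which the method may stall. For a fixed number of constraints, the worst-case number of inner iterations needed to declare stationarity or local infeasibility then has exact order
$$\epsilon^{-3}+\min(\epsilon^{-4},\,r^2\epsilon^{-5}).$$
No constraint qualification or bound on the penalty parameter is required, apart from an initial value $\mathcal O(1/\epsilon)$. Thus extrapolation steps of length $\mathcal O(\epsilon)$ are harmless, whereas steps of order $\sqrt\epsilon$ already cost a full factor $1/\epsilon$. The lower bound is attained by problems, depending on $\epsilon$ and $r$, with three variables and one constraint. It holds with exact Hessians, with or without the guard. Our results concern the basic penalty update of the method, not the heuristic that accelerates it in the solver Penelopt.

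## 1 Introduction

We study the worst-case behavior of an exact penalty method for
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. The method, due to Gollier, Diouane and Orban [8], approximately minimizes
$$\phi_\tau(x):=f(x)+\tau\|c(x)\|\tag{2}$$
for growing values of $\tau$. Each time $\tau$ grows, it loosens the subproblem tolerance and moves the iterate along the tangent to the path of minimizers of (2).

The analysis in [8] gives $\mathcal O(|\log\epsilon|\,\epsilon^{-2})$ inner iterations when $\tau$ remains bounded, and leaves the unbounded case open. The extrapolation plays no role in that bound because it occurs a bounded number of times. We show that it decides the order of complexity in the unbounded case. Our contributions are as follows.

1. We construct problems with bounded first and second derivatives on which the basic algorithm of [8] takes $\Omega(\epsilon^{-4})$ iterations (Theorem 5.5). All of these steps are accepted, and the extrapolation steps have length $\mathcal O(\sqrt\epsilon)$.
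2. For a guarded version of the algorithm, under the three assumptions of Section 4, we bound the number of inner iterations with $\tau\le T$ by $\mathcal O\big(T\epsilon^{-2}(1+\min(T,T^2r^2))\big)$, where $r$ limits the extrapolation steps. We also show that $\tau=\mathcal O(1/\epsilon)$ (Theorem 4.4). The resulting bound in $\epsilon$ and $r$ is attained for every $r$ (Corollary 5.6).
3. We give two problems in one variable that explain the guard and the assumption on the model Hessians. Without either, the algorithm may fail to terminate (Propositions 3.1 and 3.2).

For $r=\epsilon^{\vartheta}$, the exact order is the following.

| Limit on the extrapolation step | Inner iterations |
|---|---|
| $\vartheta\ge1$, or no extrapolation | $\epsilon^{-3}$ |
| $\frac12\le\vartheta\le1$ | $\epsilon^{-(5-2\vartheta)}$ |
| $\vartheta\le\frac12$, or no limit | $\epsilon^{-4}$ |

Section 2 recalls the stopping tests and the tangent system, and Section 3 states the algorithm. Section 4 proves the upper bound and Section 5 the lower bound.

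### Related Work

Extrapolation along a path of minimizers goes back to Fiacco and McCormick [7]. Gould [9] and Gould, Orban, Sartenaer and Toint [10] use steps of this kind to obtain fast local convergence of quadratic penalty and interior methods. We know of no earlier lower bound on what such steps cost a penalty method globally.

For exact penalty methods with a possibly unbounded parameter, Cartis, Gould and Toint [4] prove a bound of $\mathcal O(\epsilon^{-5})$. Diouane, Gollier and Orban [5] prove $\mathcal O(\epsilon^{-8})$ with a different feasibility measure. Both bounds become $\mathcal O(\epsilon^{-2})$ for a bounded parameter, an order that Zuo, Lin, Liu and Xu [14] also obtain for a smoothed exact penalty. The order $\epsilon^{-2}$ cannot be improved even without constraints [2, 3].

Bounds of order $\epsilon^{-3}$ and $\epsilon^{-4}$ are known for other methods under various stopping criteria; see Birgin et al. [1] and Facchinei et al. [6]. Goyens and Grapiglia [11] obtain $\epsilon^{-3}$, up to a logarithm, for a quadratic penalty method under a Polyak–Łojasiewicz condition, with tolerances that are loose at infeasible points. The order $\epsilon^{-3}$ is therefore not our point. What is new is the loss caused by extrapolation and its exact dependence on $r$.

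We borrow four ideas. Prescribing slow iterates and interpolating between them is the technique of [3]. The monotonicity of a rescaled penalty function across parameter updates is standard; see, e.g., [12]. The guard uses the quadratic majorization of a norm behind Weiszfeld's method [13]. Lemma 4.1 follows [8, Section 4.1], with the dependence on $\tau$ made explicit.

### Notation

An unmarked norm is Euclidean, or induced by the Euclidean norm. The Jacobian of $c$ is $J$, and $\mathcal L(x,y):=f(x)+y^\top c(x)$. A subscript $l$ denotes evaluation at $x_l$. When $c\neq0$, $\nabla\phi_\tau=\nabla f+\tau J^\top c/\|c\|$. The letter $C$ denotes positive constants whose values may change from line to line. In Section 4 they depend only on $m$, the algorithmic constants and the constants in the assumptions. In Section 5 they are absolute. All arithmetic is exact.

## 2 Background

Fix $\epsilon\in(0,\frac12]$. The method declares first-order stationarity when
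$$\|\nabla f(x)+J(x)^\top y\|_\infty\le\epsilon\quad\text{and}\quad\|c(x)\|_\infty\le\epsilon.\tag{3}$$
Solving the linear system of [8, Section 3.3] shows that the infeasibility measure used there is
$$\chi(x):=\Big(\frac{\|c\|}{\|(I+JJ^\top)^{-1}c\|}-1\Big)^{1/2}.$$
Given the current primal tolerance $\epsilon_P^k\ge\epsilon$, the method declares local infeasibility when
$$\|c(x)\|>\epsilon\quad\text{and}\quad\chi(x)<\min(10^{-3}\|c(x)\|,\ \epsilon_P^k).\tag{4}$$

**Proposition 2.1.** *If $c(x)\ne0$, then $\chi(x)\le\|J^\top c\|/\|c\|$, with equality when $m=1$.*

*Proof.* Let $K:=I+JJ^\top$. By the Cauchy–Schwarz inequality,
$$\|c\|^4\le(c^\top Kc)(c^\top K^{-1}c)\le(\|c\|^2+\|J^\top c\|^2)\,\|c\|\,\|K^{-1}c\|.$$
Rearranging gives the bound. Both inequalities are equalities when $m=1$. ∎

A local minimizer of (2) satisfies $\nabla f+J^\top y=0$, $c=\alpha y$ and $\alpha(\|y\|^2-\tau^2)=0$ for some $y$ and some $\alpha\ge0$. Differentiation with respect to $\tau$ gives the tangent system of [8, Section 3.2]:
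$$\begin{pmatrix}\nabla^2_{xx}\mathcal L(x,y)&J^\top&0\\ J&-\alpha I&-y\\ 0&2\alpha y^\top&\|y\|^2-\tau^2\end{pmatrix}\begin{pmatrix}\dot x\\ \dot y\\ \dot\alpha\end{pmatrix}=\begin{pmatrix}0\\0\\2\alpha\tau\end{pmatrix}.\tag{5}$$

## 3 Algorithm Description

### 3.1 The Outer Loop

We state the outer loop of [8] with its default constants and a limit $r\in[0,\infty]$ on the extrapolation step. The original method has $r=\infty$.

> **Algorithm 1 (Outer Loop).** Stop if $(x_0,y_0)$ satisfies (3). Set $\tau_1:=\max(1,\|y_0\|_1)$ and $\epsilon_P^1:=\epsilon_D^1:=1$. For $k=1,2,\dots$:
>
> 1. Run Algorithm 2 from the current pair to obtain $(x_k,y_k,\alpha_k)$.
> 2. Stop if $(x_k,y_k)$ satisfies (3) or (4).
> 3. If $\|c(x_k)\|_\infty\le\epsilon_P^k$, *tighten*: keep the penalty parameter and the pair $(x_k,y_k)$, and set $\epsilon_P^{k+1}:=\max(\epsilon_P^k/100,\epsilon)$ and $\epsilon_D^{k+1}:=\max(\epsilon_D^k/100,\epsilon)$.
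> 4. Otherwise, *increase*: set $\tau_{k+1}:=\max(\tau_k+1,\|y_k\|_1)$, $\epsilon_P^{k+1}:=\epsilon_P^k$ and $\epsilon_D^{k+1}:=1$. Solve (5) at $(x_k,y_k,\alpha_k,\tau_k)$ and move to $(x_k,y_k)+\varsigma(\dot x,\dot y)$. Here $\varsigma$ is the largest number in $[0,\tau_{k+1}-\tau_k]$ with $\varsigma\|\dot x\|\le r$. Do not move if (5) is singular.

In [8], the tests of Step 2 are listed after the extrapolation. Our upper bound needs them before it. Our examples are valid for either order.

### 3.2 The Inner Loop

Given a symmetric matrix $H_l$ and $\sigma_l>0$, let $B_l:=H_l+\sigma_lI$ and
$$q_l(s):=f_l+\nabla f_l^\top s+\tfrac12s^\top B_ls+\tau_k\|c_l+J_ls\|.$$
For a step $s_l$ and a multiplier estimate $y_{l+1}$, define
$$\mathrm{pred}_l:=-\nabla f_l^\top s_l+\tau_k(\|c_l\|-\|c_l+J_ls_l\|),\qquad \mathrm{res}_l:=\|\nabla f_l+J_l^\top y_{l+1}\|_\infty.$$
The constants below satisfy $0<\eta_1\le\eta_2<1$ and $0<\gamma_3\le1<\gamma_1\le\gamma_2$. As in [8, Section 6.2], every call starts with $\sigma_0$ in a fixed interval $[\sigma_{\min},\sigma_{\rm ub}]\subset(0,\infty)$.

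> **Algorithm 2 (Inner Loop).** For $l=0,1,\dots$:
>
> 1. Choose $H_l$ and compute $(s_l,y_{l+1},\alpha_l)$.
> 2. If $\mathrm{res}_l\le\epsilon_D^k$, return $(x_l,y_{l+1},\alpha_l)$.
> 3. Let $\rho_l:=(\phi_{\tau_k}(x_l)-\phi_{\tau_k}(x_l+s_l))/\mathrm{pred}_l$. If $\rho_l\ge\eta_1$, the iteration is *successful* and $x_{l+1}:=x_l+s_l$. Otherwise $x_{l+1}:=x_l$.
> 4. Choose $\sigma_{l+1}$ in $[\gamma_3\sigma_l,\sigma_l]$ if $\rho_l\ge\eta_2$, in $[\gamma_1\sigma_l,\gamma_2\sigma_l]$ if $\rho_l<\eta_1$, and equal to $\sigma_l$ otherwise.

By *exact Hessians* we mean $H_l=\nabla_{xx}^2\mathcal L(x_l,y_l)$. The steps of [8, Section 5], which we call *truncated steps*, solve
$$\begin{pmatrix}B_l&J_l^\top\\ J_l&-\alpha I\end{pmatrix}\begin{pmatrix}s(\alpha)\\ y(\alpha)\end{pmatrix}=-\begin{pmatrix}\nabla f_l\\ c_l\end{pmatrix}.\tag{6}$$
Only two cases of that procedure arise in our examples.

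- Suppose $B_l\succ0$ and $J_l$ has full row rank. Then Newton's method is applied to $1/\|y(\alpha)\|=1/\tau_k$ from $\alpha=0$, and is halted as soon as $q_l(s(\alpha))\le q_l(0)$.
- Suppose $B_l\not\succ0$ and the matrix in (6) has inertia $(n,m,0)$ at $\alpha=0$. Then $s(0)$ is returned if $q_l(s(0))\le q_l(0)$ and $\mathrm{pred}_l\ge\frac12\eta_C\min(1,\mathrm{res}_l^2)$, where $\eta_C\in(0,1]$ is a constant.

### 3.3 Two Obstructions and a Guard

Without further conditions, no complexity bound is possible. First, a small dual residual does not mean that (2) is nearly minimized.

**Proposition 3.1.** *Let $f(x)=0$, $c(x)=x$ and $x_0=2$. With exact Hessians, truncated steps and $\sigma_0<\frac12$ in every call, Algorithm 1 never leaves $x_0$, and $\tau_k\to\infty$.*

*Proof.* At $x_0$, (6) gives $s(0)=-2$ and $y(0)=2\sigma_0$, and $q_0(s(0))=2\sigma_0\le2\tau_k=q_0(0)$. Since $\mathrm{res}_0=2\sigma_0<1=\epsilon_D^k$, the inner loop returns $x_0$ with $\alpha_k=0$. As $c=2$ and $\chi=1$, neither (3) nor (4) holds, and Step 4 of Algorithm 1 is executed. System (5) is nonsingular with zero right-hand side. The iterate does not move, both tolerances remain $1$, and the argument repeats. ∎

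Second, truncation lets $\|y_l\|$ exceed $\tau_k$, so exact Hessians can diverge while $\tau_k$ is fixed.

**Proposition 3.2.** *Let $f(x)=x$ and $c(x)=1+x+2x^2+4x^3$, so that $c'>0$ everywhere. Start from $x_0=0$ and its least-squares multiplier $y_0=-1$. With exact Hessians, truncated steps, $\sigma_0\le1$ and $\gamma_2\le3$, the first call of Algorithm 2 rejects every step and never returns.*

*Proof.* Here $\tau_1=1$. Suppose $x_l=0$, $y_l\le-3^l$ and $\sigma_l\le3^l$, which holds for $l=0$. Then $B_l=4y_l+\sigma_l\le-3^{l+1}$. At $\alpha=0$, (6) has inertia $(1,1,0)$ and solution $s=-1$, $y=B_l-1$. This step is returned, because $\mathrm{pred}_l=2$ and $q_l(s)-q_l(0)=B_l/2-2<0$. We have $\mathrm{res}_l=|B_l|>1$, and $\rho_l=0$ because $\phi_1(-1)=\phi_1(0)=1$. The three conditions therefore hold for $l+1$. ∎

We exclude the second behavior by an assumption on $H_l$ in Section 4. To exclude the first, we replace Step 2 of Algorithm 2 as follows.

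> **2′ (Guard).** If $\mathrm{res}_l\le\epsilon_D^k$:
>
> - (a) if $\|c_l\|_\infty\le\epsilon_P^k$, return $(x_l,y_{l+1},\alpha_l)$;
> - (b) else, if $\|\nabla\phi_{\tau_k}(x_l)\|\le1$, return $(x_l,\ \tau_kc_l/\|c_l\|,\ \|c_l\|/\tau_k)$;
> - (c) else, replace $s_l$ by $-A_l^{-1}\nabla\phi_{\tau_k}(x_l)$, where $A_l:=\sigma_lI+\tau_kJ_l^\top J_l/\|c_l\|$, and continue with Step 3.

We call an iteration *ordinary* if $\mathrm{res}_l>\epsilon_D^k$, and a *guard iteration* in case (c).

## 4 Convergence Analysis

This section concerns the guarded algorithm, under three assumptions.

**Problem Assumption 1.** There are $M\ge1$ and a convex set containing all iterates and trial points on which $f$, $c$ and their first and second derivatives are bounded in norm by $M$. Moreover, $\|y_0\|_1\le M/\epsilon$.

**Model Assumption 1.** At every iteration, $\|H_l\|\le\kappa_H\tau_k$. If the step computation changes $\sigma_l$, it raises it to a value at most $10\kappa_H\tau_k$.

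**Step Assumption 1.** At every ordinary iteration, $q_l(s_l)\le q_l(0)$ and $\mathrm{pred}_l\ge\min(1,\mathrm{res}_l^2)/(\kappa_S\tau_k)$.

The last two are the assumptions of [8], with constants allowed to scale with $\tau_k$. The bound on $H_l$ holds for the Hessian of the Lagrangian if $y_l$ is first projected onto the ball of radius $\tau_k$. The provision on $\sigma_l$ accommodates [8, Section 5.2], which multiplies $\sigma_l$ by $10$ only when $B_l\not\succ0$.

### 4.1 The Inner Loop

**Lemma 4.1.** *Let the three assumptions hold. Then $\sigma_l\le C\tau_k$, and every guard iteration has $\mathrm{pred}_l\ge\epsilon/(C\tau_k)$. A call of Algorithm 2 with $S$ successful iterations has at most $C(S+\log(2\tau_k))$ iterations.*

*Proof.* Write $\tau=\tau_k\ge1$. For $c\ne0$, concavity of the square root gives
$$\|c+v\|\le\|c\|+\frac{2c^\top v+\|v\|^2}{2\|c\|}.\tag{7}$$
At a guard iteration, therefore,
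$$\mathrm{pred}_l\ge s_l^\top A_ls_l-\frac{\tau\|J_ls_l\|^2}{2\|c_l\|}\ge\tfrac12s_l^\top A_ls_l.\tag{8}$$
At an ordinary iteration, $\mathrm{pred}_l\ge\frac12s_l^\top B_ls_l$. In both cases $\mathrm{pred}_l>0$ and $\mathrm{pred}_l\ge\frac12(\sigma_l-\kappa_H\tau)\|s_l\|^2$.

By Taylor's theorem, the actual decrease differs from $\mathrm{pred}_l$ by at most $M\tau\|s_l\|^2$. Hence $\rho_l\ge\eta_2$ whenever $\sigma_l\ge\kappa_H\tau+2M\tau/(1-\eta_2)$, and the update rule gives $\sigma_l\le C\tau$.

At a guard iteration, $\|c_l\|>\epsilon$, so $\|A_l\|\le C\tau/\epsilon$. Since $\|\nabla\phi_\tau(x_l)\|>1$, (8) yields $\mathrm{pred}_l\ge1/(2\|A_l\|)\ge\epsilon/(C\tau)$.

Finally, after $S$ successful and $U$ unsuccessful iterations, $\sigma_{\min}\gamma_3^S\gamma_1^U\le C\tau$. Taking logarithms bounds $U$. ∎

The bound on $\sigma_l$ does not involve $\kappa_S$. If $B_l\succ0$ and $s_l$ solves (6), the condition $q_l(s_l)\le q_l(0)$ implies $\mathrm{pred}_l\ge\mathrm{res}_l^2/(2\|B_l\|)\ge\mathrm{res}_l^2/(C\tau_k)$. Thus Step Assumption 1 holds for such steps when $\kappa_S$ is large enough.

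### 4.2 The Outer Loop

**Lemma 4.2.** *Under Problem Assumption 1, $\tau_k\le C/\epsilon$ for all $k$.*

*Proof.* The bound holds for $k=1$. An increase follows only a return in case (b), at which
$$\|J^\top c\|/\|c\|\le(M+1)/\tau_k\quad\text{and}\quad\|c\|>\epsilon.\tag{9}$$
Since (4) failed, Proposition 2.1 gives $\tau_k\le10^3(M+1)/\epsilon$. Moreover $\|y_k\|=\tau_k$, so $\tau_{k+1}\le\max(2,\sqrt m)\,\tau_k$. ∎

We measure progress with
$$\Psi_\tau(x):=\|c(x)\|+\frac{f(x)+M}{\tau}\in[0,3M],$$
which is nonincreasing in $\tau$. An arbitrary displacement of length $r$ can raise $\Psi_\tau$ by an amount of order $r$. A displacement along the tangent does better.

**Lemma 4.3.** *Under Problem Assumption 1, the extrapolation step $d=\varsigma\dot x$ satisfies*
$$\Psi_{\tau_{k+1}}(x_k+d)\le\Psi_{\tau_k}(x_k)+C\big(\|d\|/\tau_k+\|d\|^2\big).$$

*Proof.* We drop the index $k$ and set $\nu:=c/\|c\|$, $P:=I-\nu\nu^\top$ and $W:=\nabla^2_{xx}\mathcal L(x,y)$. By the guard, $y=\tau\nu$ and $\alpha=\|c\|/\tau>0$.

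The last row of (5) gives $\nu^\top\dot y=1$, and the second gives $PJ\dot x=\alpha P\dot y$. Multiplying the first row by $\varsigma^2\dot x^\top$, we obtain
$$d^\top Wd+\varsigma\,\nu^\top Jd+\alpha^{-1}\|PJd\|^2=0.$$
Now $\|W\|\le C\tau$ and $\varsigma\le C\tau$, while (9) gives $|\nu^\top Jd|\le C\|d\|/\tau$. Therefore
$$\frac{\|PJd\|^2}{\|c\|}=\frac{\|PJd\|^2}{\alpha\tau}\le C\big(\|d\|^2+\|d\|/\tau\big).$$
Since $c^\top P=0$, the triangle inequality and (7) give
$$\|c+Jd\|\le\|c\|+\frac{\|PJd\|^2}{2\|c\|}+|\nu^\top Jd|\le\|c\|+C\big(\|d\|^2+\|d\|/\tau\big).$$
It remains to use $\|c(x+d)\|\le\|c+Jd\|+M\|d\|^2$, $f(x+d)\le f(x)+M\|d\|$ and $\Psi_{\tau_{k+1}}\le\Psi_\tau$. ∎

**Theorem 4.4.** *Let Problem Assumption 1, Model Assumption 1 and Step Assumption 1 hold. For every $T\ge1$, the guarded algorithm performs at most*
$$C\,T\epsilon^{-2}\big(1+\min(T,T^2r^2)\big)\tag{10}$$
*inner iterations with $\tau_k\le T$. It stops with (3) or (4) after at most $C\big(\epsilon^{-3}+\min(\epsilon^{-4},r^2\epsilon^{-5})\big)$ inner iterations.*

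*Proof.* Define the *level* of an outer iteration as the number of tightenings since the last increase, or since the start if there was none. Let $\zeta_j:=\max(100^{-j},\epsilon)$, and let $j_*$ be the first index with $\zeta_{j_*}=\epsilon$. At level $j$ we have $\epsilon_D^k=\zeta_j$ and $\epsilon_P^k\le\zeta_j$. No level exceeds $j_*$, because a return in case (a) at level $j_*$ satisfies (3).

Fix $R\in\{1,2,4,\dots\}$ and consider the outer iterations with $R\le\tau_k<2R$. By Lemma 4.2 we may assume $R\le C/\epsilon$. These iterations use at most $R$ values of $\tau_k$. Let $\Psi$ denote $\Psi_{\tau_k}$ at the current iterate. It can rise only in Step 4 of Algorithm 1, and then by at most $\beta:=C(r/R+r^2)$.

We sort the successful iterations into classes $0,\dots,j_*$. An iteration of class $j$ starts with $\Psi\le b_j$ and lowers $\Psi$ by at least $g_j$, where $b_j$ and $g_j$ are as follows.

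- Class $j\ge1$ consists of the ordinary iterations at level $j$. Their call started with $\|c\|_\infty\le\zeta_{j-1}\le100\zeta_j$, so we may take $b_j:=C(\zeta_j+1/R)$. Step Assumption 1 allows $g_j:=\zeta_j^2/(CR^2)$.
- Class $0$ consists of the ordinary iterations at level $0$ and all guard iterations. We take $b_0:=3M$. Step Assumption 1 and Lemma 4.1 allow $g_0:=\epsilon/(CR^2)$.

The quantity $\min(\Psi,b_j)$ lies in $[0,b_j]$ and falls by at least $g_j$ at each iteration of class $j$. It rises at most $R$ times, each time by at most $\min(b_j,\beta)$. Class $j$ therefore has at most $(b_j+R\min(b_j,\beta))/g_j$ members. Summing geometric series,
$$\sum_{j=0}^{j_*}\frac{b_j}{g_j}\le C\Big(\frac{R^2}{\epsilon}+\frac R{\epsilon^2}\Big)\le\frac{CR}{\epsilon^2},\qquad\sum_{j=0}^{j_*}\frac1{g_j}\le\frac{CR^2}{\epsilon^2}.$$
Hence the number of successful iterations is at most
$$CR\epsilon^{-2}\big(1+\min(R,R^2\beta)\big)\le CR\epsilon^{-2}\big(1+\min(R,R^2r^2)\big),\tag{11}$$
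where we used $Rr\le1+R^2r^2$.

There are at most $R(j_*+1)$ calls, and $R(j_*+1)\log(4R)\le CR\epsilon^{-2}$. By Lemma 4.1, (11) also bounds the number of all inner iterations in this range, with a larger $C$. Summing over the powers of two $R\le T$ proves (10). The last statement follows from Lemma 4.2. ∎

For a penalty parameter bounded independently of $\epsilon$, (10) is $\mathcal O(\epsilon^{-2})$. The logarithm of [8] disappears because we sum over the tolerances instead of bounding each of them below by $\epsilon$.

The proof also identifies two remedies that do not depend on $\epsilon$. One may discard the extrapolated point whenever it increases $\phi_{\tau_{k+1}}$, or one may limit the step to length $1/\tau_k$. In both cases we can take $R^2\beta\le C$ in (11), and (10) becomes $CT\epsilon^{-2}$.

## 5 A Worst-Case Example

The iterates of our example follow a long hairpin track whose two ends are a small distance $\delta$ apart. With $\tau\approx T$, the penalty function falls by about $T\delta^2$ along the track, at a rate of about $\epsilon^2/T$ per iteration. The track ends at an infeasible minimizer, so $\tau$ grows by one. The tangent at that minimizer points across the gap to the start of the track. Crossing the gap raises $c$ by about $\delta^2$, which bounded second derivatives permit, and this undoes all the progress.

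### 5.1 Step Computation

**Lemma 5.1.** *Let $m=1$, $B\succ0$ and $\nabla c\ne0$, and write $\|v\|_*^2:=v^\top B^{-1}v$. Suppose $c>0$ and $c>2\|\nabla c\|_*\|\nabla\phi_\tau\|_*$. Then the truncated step is $\bar s:=-B^{-1}\nabla\phi_\tau$, with $y=\tau$ and $\alpha>0$. It minimizes $q$, and $\mathrm{pred}=\|\nabla\phi_\tau\|_*^2$.*

*Proof.* Let $S:=\|\nabla c\|_*^2$ and $\bar c:=c+\nabla c^\top\bar s$. The hypothesis and the Cauchy–Schwarz inequality give $\bar c>\sqrt S\,\|\nabla\phi_\tau\|_*\ge0$. On the half-space $c+\nabla c^\top s\ge0$,
$$q(s)=q(\bar s)+\tfrac12(s-\bar s)^\top B(s-\bar s).$$
This half-space contains $0$ and has $\bar s$ in its interior. So $\bar s$ minimizes the convex function $q$, and its predicted decrease is $-\nabla\phi_\tau^\top\bar s$. The solution of (6) is
$$y(\alpha)=\frac{\bar c+\tau S}{S+\alpha},\qquad s(\alpha)=\bar s-(y(\alpha)-\tau)B^{-1}\nabla c.$$
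Since $s(0)$ lies on the boundary of the half-space,
$$q(s(0))-q(0)=\tfrac12\big(\bar c^2/S-\|\nabla\phi_\tau\|_*^2\big)>0,$$
and $\alpha=0$ is refused. The function $1/y(\alpha)$ is affine, so one Newton iteration gives $\alpha=\bar c/\tau$, $y=\tau$ and $s=\bar s$. ∎

### 5.2 Construction

**Parameters.** Let $\epsilon\le10^{-6}$, $r>0$ and $\hat r:=\min(r,\sqrt\epsilon/3)$. Suppose $T$ is an integer with
$$4/\hat r\le T\le1/\epsilon.\tag{12}$$
Choose $a\in\{4\epsilon,20\epsilon\}$ so that $[a/2,2a]$ contains none of the tolerances $\zeta_j=\max(100^{-j},\epsilon)$. This is possible because the two candidate intervals are disjoint and $[2\epsilon,40\epsilon]$ contains at most one $\zeta_j$. Set
$$p:=\frac aT,\quad Q:=\Big\lfloor\frac{\hat r}{2p}\Big\rfloor,\quad\delta:=Qp,\quad N:=Q^2,\quad\Delta:=T\delta^2,\quad\lambda:=\frac a{100},\quad h:=\frac p{500T},$$
and $T':=T+\lfloor T/10\rfloor$. From (12),
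$$T\ge12000,\qquad\frac1T\le\frac{\hat r}4\le\delta\le\frac{\hat r}2,\qquad\delta^2\le\frac\epsilon{36},\qquad\Delta\le\frac1{36},\qquad Q\ge\frac1a,\qquad\frac\Delta N=ap.\tag{13}$$

**The track.** Let $L:=(N-Q)p/2$, which is an integer multiple of $p$. Place nodes $u_0,\dots,u_N\in\mathbb R^2$ at spacing $p$ along the polygonal line
$$(0,0)\to(L,0)\to(L,\delta)\to(0,\delta).$$
With $e:=(0,-1)$, we have $u_0=u_N+\delta e$.

Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that equals $1$ on the closed unit disc and is supported in the open disc of radius $2$. The functions $\psi_j(u):=\psi(5(u-u_j)/p)$ have disjoint supports. Fix also a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. For $u=(u^{(1)},u^{(2)})$, define
$$\tilde\theta(u):=\frac{u^{(1)}+u^{(2)}+2(L-u^{(1)})\,\varphi(u^{(2)}/\delta)}{Np},\qquad\theta:=\tilde\theta-\sum_{j=0}^N\psi_j\cdot\Big(\tilde\theta-\frac jN\Big).$$
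Then $\tilde\theta(u_j)=j/N$, and $\theta=j/N$ on the whole disc of radius $p/5$ about $u_j$.

**The local pieces.** For each integer $\tau\in[T,T']$, let
$$v_\tau:=u_N-\frac\lambda\tau e,\qquad\ell_\tau:=\delta+\frac\lambda\tau,\qquad\omega_\tau:=\frac\lambda{\tau^2\ell_\tau}.$$
Thus $v_\tau+\ell_\tau e=u_0$ and $0<\omega_\tau\le\lambda/\tau\le p/100$. Distinct points $v_\tau$ are at least $p/(121T)>4h$ apart. Define $w:=\sum_{j=0}^N\psi_jw_j$, where
$$w_j(u):=\tfrac12\|u-u_{j+1}\|^2-\tfrac12p^2\qquad(j<N),$$
$$w_N(u):=\tfrac12\|u-u_N\|^2-\sum_{\tau=T}^{T'}\tfrac12(1-\omega_\tau)\|u-v_\tau\|^2\,\psi\Big(\frac{u-v_\tau}h\Big).$$
In particular, for $\|u-v_\tau\|\le h$,
$$\nabla w(u)=-\frac\lambda\tau e+\omega_\tau(u-v_\tau),\qquad\nabla^2w(u)=\omega_\tau I.\tag{14}$$
Also, $|w|\le0.021p^2$ within distance $p/50$ of any node.

**The problem.** Write $x=(u,z)\in\mathbb R^2\times\mathbb R$ and $\xi:=z/\Delta$. On the box $\mathcal X:=[-\delta,L+\delta]\times[-\delta,2\delta]\times[-4\Delta,4\Delta]$, set
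$$f(x):=2z+\lambda e^\top u,\qquad c(x):=\epsilon+w(u)+\delta^2\,\Gamma(\theta(u),\xi),\qquad\Gamma(\theta,\xi):=(\xi+\theta)^2+0.6\,\theta-1.2.\tag{15}$$

**Lemma 5.2.** *The functions (15) extend to $\mathcal C^\infty$ functions on $\mathbb R^3$ whose values and first two derivatives are bounded by an absolute constant.*

*Proof.* We work on the box obtained by enlarging $\mathcal X$ by $\delta$ in $u$ and by $\Delta$ in $z$. Let $i\in\{0,1,2\}$. The derivatives of order $i$ of $w$ are at most $Cp^{2-i}$, and those of $\tilde\theta$ are at most $C\delta^{-i}$.

Within distance $p$ of a node, either $\varphi'(u^{(2)}/\delta)=0$ or $|L-u^{(1)}|\le p$. Hence, on the support of $\psi_j$, we have $\|\nabla\tilde\theta\|\le C/(Np)$ and $|\tilde\theta-j/N|\le C/N$. Since $Np^2=\delta^2$, the derivatives of order $i$ of $\theta$ are also at most $C\delta^{-i}$.

Moreover $|\xi|\le5$ and $\partial\xi/\partial z=1/\Delta\le1/\delta$, because $T\delta\ge1$. So the derivatives of order $i$ of $\delta^2\Gamma(\theta(u),\xi)$ are at most $C\delta^{2-i}$. These bounds persist when we multiply this term by a cutoff that equals $1$ on $\mathcal X$ and vanishes outside the enlarged box. Finally, $|f|\le1$ on $\mathcal X$, and we compose $f$ with a fixed smooth compactly supported function that is the identity on $[-1,1]$. ∎

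### 5.3 The Iterates

In this subsection, the algorithm uses exact Hessians and truncated steps, with $\eta_1\le\frac12$ and $\sigma_0\le10^{-3}$ in every call. The guard may be present or absent.

Let $\tau\in[T,T']$ be an integer and $t:=\tau/T\in[1,1.1]$. The derivative of $f+\tau c$ with respect to $z$ is
$$g:=2+2t(\xi+\theta).$$
We call $x$ *admissible for $\tau$* if $-2.3\le g\le10^{-3}$ and either $\|u-u_j\|\le p/50$ for some $j<N$, or $\|u-v_\tau\|\le h$. An admissible point is

- an *entry point* if $\|u-u_0\|\le h$ and $g\le-1.9$;
- an *exit point* if $\|u-v_\tau\|\le h$ and $|g|\le\epsilon$.

**Lemma 5.3.** *Let $x_l$ be admissible for $\tau=\tau_k$, with $y_l=\tau$ and $\sigma_l\le10^{-3}$.*

*(i) We have $0<c_l<2\epsilon$, and (4) fails. Moreover $0\prec H_l\preceq2\tau I$, $s_l=-B_l^{-1}\nabla\phi_\tau(x_l)$, $y_{l+1}=\tau$ and $\alpha_l>0$.*

*(ii) If $x_l$ is an exit point, then $c_l>\epsilon$, and the inner loop returns $x_l$ with multiplier $\tau$. If $\tau<T'$ and an increase follows, the new parameter and multiplier equal $\tau+1$. The full extrapolation step has length at most $\hat r$ and leads to an entry point for $\tau+1$.*

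*Proof.* (i) We have $\xi+\theta=(g-2)/(2t)\in[-2.15,-0.9]$ and $\theta\in[0,1]$. So $x_l\in\mathcal X$, and (13) and (15) give
$$35\delta^2\le\epsilon-\delta^2\le c_l\le\epsilon+5\delta^2<2\epsilon.$$
By Proposition 2.1, $\chi\ge|\partial c/\partial z|=|g-2|/\tau>\epsilon$, so (4) fails.

Since $\theta$ is locally constant, $H_l=\operatorname{diag}(\tau\omega,\tau\omega,2t/\Delta)$, where $\omega=1$ near $u_j$ for $j<N$ and $\omega=\omega_\tau$ near $v_\tau$. Here $2t/\Delta=2\tau/(T\delta)^2\le2\tau$. In both cases
$$\nabla_u\phi_\tau=\tau\omega(u-v)\quad\text{with}\quad\|u-v\|\le1.03p,\tag{16}$$
where $v:=u_{j+1}-(\lambda/\tau)e$ in the first case and $v:=v_\tau$ in the second.

We now check the hypothesis of Lemma 5.1. Using $a\le20/T\le20\delta$,
$$\|\nabla\phi_\tau\|_*^2\le\tfrac12g^2\Delta+\tau(1.03p)^2\le4\Delta,\qquad\|\nabla f\|_*^2\le2\Delta+\frac{\lambda^2}{\tau\omega_\tau}=2\Delta+\lambda\tau\ell_\tau\le4\Delta.$$
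Hence $\|\nabla c\|_*\le4\sqrt\Delta/T$, and $2\|\nabla c\|_*\|\nabla\phi_\tau\|_*\le16\delta^2<c_l$. Lemma 5.1 gives the remaining claims.

(ii) At an exit point, $\theta=1$ and $(\xi+1)^2\ge0.82$. Thus $c_l-\epsilon\ge0.22\delta^2-p^2>0$. By (14), $\mathrm{res}_l\le\max(\lambda h,|g|)\le\epsilon$. The inner loop therefore returns, through case (b) if the guard is present. In either version it returns $y=\tau$ and some $\alpha>0$, and an increase sets the parameter to $\tau+1$.

System (5) is then nonsingular. Its last row gives $\dot y=1$, its first row gives $\dot x=-H_l^{-1}\nabla c$, and its second row determines $\dot\alpha$. By (14),
$$\dot u=\ell_\tau e-\frac{u-v_\tau}\tau,\qquad\dot z=-\frac{\Delta(\xi+1)}\tau.$$
So $\|\dot x\|\le\delta+p+2\delta^2\le2\delta\le\hat r\le r$, and the full step is taken. It leads to $u+\dot u=u_0+(1-1/\tau)(u-v_\tau)$, which is within $h$ of $u_0$.

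At the new point $\theta=0$, and $\xi+1$ has been multiplied by $1-1/\tau$. The new value of $g$, for the parameter $\tau+1$, is therefore
$$-\frac{2(\tau+1)}T+\frac2{\tau^2}+\Big(1-\frac1{\tau^2}\Big)g\in[-2.3,-1.9].\qquad∎$$

**Lemma 5.4.** *Suppose an outer iteration starts at an entry point for $\tau=\tau_k$, with multiplier $\tau$ and $\epsilon_D^k=1$. Then the algorithm reaches an exit point for $\tau$ after $N$ steps, each with $\rho_l\ge\frac12$. Meanwhile it neither stops nor changes $\tau$. It tightens at least once, and only near the nodes $u_1,\dots,u_Q$.*

*Proof.* We first study the steps for fixed $\tau$, and then the stopping tests. A tightening changes neither the iterate nor its multiplier, and leaves $\sigma\le10^{-3}$.

*The steps.* Let $x$ be admissible with $\|u-u_j\|\le p/50$ and $j<N$. Denote the trial point by $(u_+,z_+)$. In (16) we now have $\omega=1$ and $0.97p\le\|u-v\|\le1.03p$, so
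$$a/2\le\|\nabla_u\phi_\tau\|_\infty\le2a.\tag{17}$$
By Lemma 5.3,
$$\|u_+-v\|=\frac\sigma{\tau+\sigma}\|u-v\|\le h.$$
Thus $u_+$ is within $p/50$ of $u_{j+1}$. If $j+1=N$, it is within $h$ of $v_\tau$.

For fixed $u$, the function $f+\tau c$ is quadratic in $z$ with curvature $2t/\Delta$. The move in $z$ multiplies $g$ by $\kappa:=\sigma/(2t/\Delta+\sigma)\le10^{-4}$. The move in $u$ then adds $1/N$ to $\theta$. Hence
$$g_+=\kappa g+2t/N,\tag{18}$$
and the trial point is admissible.

By Lemma 5.1 and (16), the predicted decrease is at most $D+1.2ap$, where $D:=g^2/(2t/\Delta+\sigma)$. We split the actual decrease into three parts.

- The move in $z$ contributes at least $D/2$.
- The change of $\theta$ from $j/N$ to $(j+1)/N$ contributes
$$t\Delta\Big[\Gamma\Big(\frac jN,\xi_+\Big)-\Gamma\Big(\frac{j+1}N,\xi_+\Big)\Big]=\frac\Delta N\Big(2-\kappa g-\frac tN-0.6t\Big)\ge1.3\,ap.$$
- The term $\tau w+\lambda e^\top u$ changes by at most $0.042\tau p^2+1.03\lambda p\le0.06\,ap$.

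So $\rho_l\ge\frac12$. The step is accepted and $\sigma$ does not increase.

By induction, the iterate after $j$ steps is admissible and near $u_j$. By (18), it has $|g|\le2.3\cdot10^{-4j}+3/N$. In particular $|g|\le10^{-3}$ for $j\ge1$, and $|g|\le4/N\le4a^2\le\epsilon$ for $j\ge Q$. The iterate after $N$ steps is thus an exit point.

*The stopping tests.* By Lemma 5.3, (4) never holds, and the dual residual is $\|\nabla\phi_\tau\|_\infty$. By (17), (3) fails for $j<N$. For $j=0$ the residual is at least $1.9$, so the inner loop does not return.

For $1\le j\le Q$,
$$c-\epsilon\le\delta^2(1.01+0.6/Q-1.2)+p^2<0.$$
Whenever the residual test is met at these points, the inner loop returns and a tightening follows.

For $Q\le j<N$, the residual lies in $[a/2,2a]$. The iterate leaves the neighborhood of $u_Q$ only once $\epsilon_D^k<2a$, so at least one tightening has occurred. By the choice of $a$, we then have $\epsilon_D^k<a/2$. The residual test is therefore not met again before $j=N$. ∎

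**Theorem 5.5.** *Let $\epsilon\le10^{-6}$, $r\in(0,\infty]$ and $\hat r=\min(r,\sqrt\epsilon/3)$, and let the integer $T$ satisfy (12). Apply Algorithm 1, with or without the guard, to (15). Use exact Hessians, truncated steps, $\eta_1\le\frac12$, and $\sigma_0\le10^{-3}$ in every call. Start from $x_0=(v_T,-2\Delta)$ and its least-squares multiplier $y_0=T$. Then the algorithm performs at least*
$$10^{-5}\,T^3\hat r^2\epsilon^{-2}$$
*successful inner iterations with $\tau_k\le1.1T$. During this part of the run, no step is rejected, all extrapolation steps have length at most $\hat r$, and all calls of the inner loop start in the unit ball. The three assumptions of Section 4 hold there with absolute constants.*

*Proof.* At $x_0$ we have $\nabla f+T\nabla c=0$. Thus $T$ is the least-squares multiplier, $\tau_1=T$, and $x_0$ is an exit point for $T$. By Lemma 5.3, $\epsilon<c(x_0)<2\epsilon$, and the algorithm tightens at $x_0$ until $\epsilon_P^k<c(x_0)$. It then increases the parameter and moves to an entry point for $T+1$.

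Lemma 5.4 now applies. Its first tightening sets the primal tolerance to $\epsilon$, where it stays. Each subsequent exit point therefore triggers an increase, and Lemmas 5.3 and 5.4 alternate for $\tau=T+1,\dots,T'$. The number of successful iterations is
$$\lfloor T/10\rfloor\,N\ge\frac T{11}\cdot\frac{\hat r^2T^2}{16\,(20\epsilon)^2}\ge10^{-5}\,T^3\hat r^2\epsilon^{-2}.$$
Every call starts at a point with $\|u\|\le2\delta$ and $|z|\le4\Delta$. Problem Assumption 1 follows from Lemma 5.2 and $T\le1/\epsilon$. Lemmas 5.1 and 5.3 give the other two assumptions with $\kappa_H=2$ and $\kappa_S=3$. ∎

Taking $r=\infty$ and $T=\lfloor1/\epsilon\rfloor$ gives $\Omega(\epsilon^{-4})$ iterations for the basic algorithm of [8]. Its default value of $\eta_1$ and its rule for $\sigma_0$ satisfy the hypotheses, since $\sigma$ never increases within a call. The nonmonotone rules of [8, Section 6.1] do not help: they accept every step accepted here, so the watchdog is never activated.

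**Corollary 5.6.** *Fix $m\ge1$ and algorithmic constants with $\eta_1\le\frac12$ and $\sigma_{\min}\le10^{-3}$. Fix sufficiently large $M$ and $\kappa_H$, and then a sufficiently large $\kappa_S$. Consider the runs of the guarded algorithm, on problems with at most $m$ constraints, that satisfy the three assumptions of Section 4. Uniformly in $\epsilon\le10^{-6}$ and $r\in[0,\infty]$, their largest number of inner iterations is*
$$\Theta\big(\epsilon^{-3}+\min(\epsilon^{-4},\,r^2\epsilon^{-5})\big).$$

*Proof.* Theorem 4.4 gives the upper bound. For the lower bound, let $T:=\lfloor1/\epsilon\rfloor$.

If $r\ge4/T$, then (12) holds, and Theorem 5.5 gives $\Omega(\epsilon^{-5}\min(r^2,\epsilon))$ iterations. This quantity is also $\Omega(\epsilon^{-3})$.

If $r<4/T$, the claimed order is $\epsilon^{-3}$. Take the problem built with $\hat r=\sqrt\epsilon/3$, and start at an entry point for $T$ with $y_0=T$. Lemma 5.4 involves no extrapolation and gives $N=\Omega(\epsilon^{-3})$ iterations.

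In both cases, the rest of the run can be completed within the assumptions by taking $H_l=0$ and minimizing $q_l$ exactly. ∎

## 6 Conclusion

With a guarded inner loop and under the assumptions of Section 4, the exact penalty method of [8] terminates without a bound on its penalty parameter being assumed. Its extrapolation raises the worst-case order from $\epsilon^{-3}$ to $\epsilon^{-4}$. No fixed positive limit on the length of the extrapolation step prevents this loss. A limit of $1/\tau_k$ does, and so does a single comparison of penalty values.

The examples depend on $\epsilon$, and their third derivatives are not uniformly bounded. We do not know whether the same loss occurs with uniformly Lipschitz Hessians. We have shown the dependence of (10) on $T$ to be attained for $4/T\le r\le\sqrt\epsilon/3$ and $T\le1/\epsilon$. Its sharpness for longer steps remains open when $T$ is much smaller than $1/\epsilon$.

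We make no claim about the Penelopt software. In particular, we have not analyzed the heuristics of [8, Section 6.7]. One of them enlarges the penalty increment when feasibility deteriorates, which would disrupt the cycle of Section 5.

## AI Usage Disclosure

This paper was written by Claude (Anthropic). The proofs have not been machine-checked, and no numerical experiments were run.
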